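# Risk-Averse Linear-Quadratic Mean-Field-Type Games with Additive Jumps: One Riccati Feedback Is Constant-Factor Optimal in the Increasing Convex Order

Claude

*Autonomous unpublished manuscript*

## Abstract

We study matrix-valued linear-quadratic mean-field-type games with deterministic coefficients and nonnegative costs, driven by additive Brownian and Poisson noise of bounded covariance. We take the risk-sensitive Riccati feedback of the Brownian model with the same covariance, with the risk index set at half of its breakdown value. We prove that its cooperative cost $L^*$ under the true noise satisfies $\mathbb E\phi(L^*)\le \mathbb E\phi(CL)$ for the cost $L$ of every adapted strategy and every nondecreasing convex $\phi$. The constant $C$ is large but absolute: it does not depend on the dimension, the horizon, the coefficients or the jump measure. For positive definite weights we obtain, on every horizon, a linear feedback profile that is a Nash equilibrium up to the same constant for all such risk attitudes at once. Under arbitrary centered square-integrable additive noise, a possibly nonlinear cooperative strategy with a guarantee of this kind still exists. No absolute constant is possible for the risk-neutral feedback, or for any strategy when the cost weights switch with a regime.

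## 1 Introduction

A decision-maker who fears large losses can measure them by higher moments, by an exponential disutility, or by conditional value-at-risk (CVaR) [19]. For linear dynamics, quadratic costs and Gaussian noise, the exponential choice has an explicit solution. Jacobson [12] showed that the optimal strategy is linear and that its Riccati equation is that of a zero-sum game. This ties risk sensitivity to $H_\infty$ control [3, 10]. Duncan [8] derived the solution by a direct completion of squares.

Barreiro-Gomez, Duncan and Tembine [2] carried the direct method to matrix-valued mean-field-type games. Their risk-neutral results allow Poisson jumps and regime switching. Their risk-sensitive theorem excludes both, because the exponential martingale of the jumps is not quadratic. Yet jumps are the part of the model that represents large shocks. They also ask what happens for correlated noises and other random coefficients.

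Outside the exponential-Gaussian case, much less is known. Moon and Başar [15] showed that the quadratic form of the value function is lost under regime switching. Exact CVaR optimization uses dynamic programming on an enlarged state space [4]. Chapman and Lessard [5] derived a Riccati-type upper bound for a distributionally robust CVaR problem. Tsiamis et al. [22] solved a problem with a predictive-variance constraint, and Sopasakis and Vlahakis [21] approximated the value functions of a risk-averse recursion. To our knowledge, no dimension-free comparison between a linear feedback and the best adapted strategy has been established for the risk of the total cost under jump noise.

### Our contribution

We show that the risk-sensitive Riccati equation remains the right object when jumps are present, although the exponential criterion itself is then typically infinite. One feedback, computed from the covariance of the noise alone, is optimal up to an absolute rescaling of the cost for every nondecreasing convex disutility. In particular, it is within a constant factor of the optimum for CVaR at every level and for every $L^p$ norm of the cost, $p\ge1$.

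| Setting | Risk-sensitive results of [2] | This paper (all convex disutilities, up to a constant) |
|---|---|---|
| Jumps, full cooperation | not covered | Riccati feedback (Theorem 1) |
| Jumps, non-cooperation | not covered | coupled Riccati feedback, for positive definite weights (Theorem 2) |
| Moving averages of the noise | not covered | a linear strategy exists (Corollary 1) |
| Arbitrary additive noise | not covered | a strategy exists (Theorem 3) |
| Switching cost weights | not covered | impossible (Proposition 1) |

The closest earlier result is deterministic. Kaftal, Larson and Weiss [13] showed that one triangular operator can nearly minimize the Hilbert–Schmidt distance and the operator distance together, and Pisier [17] extended this. Those two norms govern a linear feedback under Gaussian noise. Under jump noise, every cumulant contributes its own $L^p\to L^2$ gain. Our main step is to show that the Riccati feedback controls this whole family of gains. The proof uses the mass-halving idea of Christ and Kiselev [6]. We then show that the gains bound from below the risk of every adapted strategy, linear or not.

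Section 2 describes the model and Section 3 states the results. Section 4 treats the deterministic adversarial problems. Section 5 contains the remaining proofs.

### Notation and Preliminaries

For an integrable random variable $L\ge0$ and $\alpha\in(0,1]$, put
$$
\mathrm{CVaR}_\alpha(L)=\sup\{\mathbb E[L\chi]:0\le\chi\le1/\alpha,\ \mathbb E\chi\le1\}
=\min_{x\ge0}\{x+\alpha^{-1}\mathbb E(L-x)_+\};
$$
see [19]. We write $L\le_{\rm icx}L'$ if $\mathbb E\phi(L)\le\mathbb E\phi(L')$ for all nondecreasing convex $\phi$. This holds if and only if $\mathrm{CVaR}_\alpha(L)\le \mathrm{CVaR}_\alpha(L')$ for all $\alpha$ [20, Section 4.A].

For a Hilbert-valued random variable $Z$, let $\|Z\|_p=(\mathbb E\|Z\|^p)^{1/p}$ and $\|Z\|_{(\alpha)}=\mathrm{CVaR}_\alpha(\|Z\|^2)^{1/2}$. The supremum formula gives the following facts.

* **(F1)** $\|\cdot\|_{(\alpha)}$ is a norm. Conditional expectation increases neither this norm nor $\mathrm{CVaR}_\alpha$.
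* **(F2)** $\|Z\|_2\le\|Z\|_{(\alpha)}\le\alpha^{-1/p}\|Z\|_p$ for $p\ge2$, and $\mathrm{CVaR}_\alpha(\|Z\|)\le\|Z\|_{(\alpha)}$.
* **(F3)** $\mathbb E[L;D]\le\max\{\alpha,\mathbb P(D)\}\,\mathrm{CVaR}_\alpha(L)$ for every event $D$. Hence $\mathbb P(L>c)\le\alpha$ whenever $c\ge \mathrm{CVaR}_\alpha(L)$.

## 2 Problem Formulation

The state lies in a Euclidean space $\mathbb X$. Decision-maker $i\in\{1,\dots,n\}$ acts in a Euclidean space $\mathbb U_i$. In the matrix-valued model of [2], these spaces are $\mathbb R^{d\times d}$ with the trace inner product, and the coefficients act by left multiplication.

Write $\bar X=\mathbb EX$, $\bar U_i=\mathbb EU_i$, $Y=X-\bar X$ and $V_i=U_i-\bar U_i$. On $[0,T]$,
$$
dX=\Big[AY+\hat A\bar X+\sum_j(B_jV_j+\hat B_j\bar U_j)\Big]dt+d\xi,\qquad
d\xi=S\,dW+\int_\Theta M(t,\zeta)\,\tilde N(dt,d\zeta).\tag{1}
$$
Here $W$ is a Brownian motion and $\tilde N$ is a compensated Poisson measure with intensity $\mu=dt\otimes\nu$, where $\nu$ is $\sigma$-finite on a standard Borel space $\Theta$. The variable $X_0$ is square integrable, and $X_0,W,N$ are independent. We assume that the covariance operator
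$$
\Sigma(t)=SS^*+\int_\Theta M\otimes M\,\nu(d\zeta)
$$
is bounded in $t$. The jumps may be asymmetric, heavy-tailed and of infinite activity.

The cost of decision-maker $i$ is
$$
\begin{aligned}
L_i={}&\int_0^T\big[\langle Q_iY,Y\rangle+\langle R_iV_i,V_i\rangle\big]dt+\langle H_iY_T,Y_T\rangle\\
&+\int_0^T\big[\langle \hat Q_i\bar X,\bar X\rangle+\langle \hat R_i\bar U_i,\bar U_i\rangle\big]dt+\langle \hat H_i\bar X_T,\bar X_T\rangle .
\end{aligned}\tag{2}
$$
All coefficients are deterministic and measurable, and all except $M$ are bounded. The weights are symmetric and nonnegative, and $R_i,\hat R_i$ are uniformly positive definite. An admissible strategy is any square-integrable process that is progressively measurable for the augmented filtration of $(X_0,W,N)$.

### 2.1 Full Cooperation

Let $L=\sum_iL_i$. We write $B=(B_1,\dots,B_n)$, $R=\operatorname{diag}(R_i)$, $Q=\sum_iQ_i$, $H=\sum_iH_i$, $G_i=B_iR_i^{-1}B_i^*$ and $G=\sum_iG_i$, and likewise with hats.

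**Definition 1 (Universal cooperative strategy).** An admissible profile $U^*$ is *$C$-universal* if $L(U^*)\le_{\rm icx}C\,L(U)$ for every admissible profile $U$.

### 2.2 Non-Cooperation

**Definition 2 (Universal Nash equilibrium).** A profile $U^*$ of linear feedback laws in $(Y,\bar X)$ is a *$C$-universal Nash equilibrium* if
$$
L_i(U^*)\le_{\rm icx}C\,L_i(U_i,U^*_{-i})
$$
for every $i$ and every admissible $U_i$. The other decision-makers keep their feedback laws when $i$ deviates.

Neither definition requires anyone's risk attitude to be specified.

## 3 Main Results

### 3.1 Jump-Diffusion Case

For $\lambda\ge0$, consider
$$
\dot P+Q+PA+A^*P-P(G-2\lambda\Sigma)P=0,\qquad P(T)=H.\tag{3}
$$
This is the risk-sensitive equation of [2], with the diffusion covariance replaced by the total covariance. Denote its solution by $P_\lambda$. Let $\bar\lambda$ be the supremum of the $\lambda$ for which it exists on $[0,T]$. Lemma 1 shows that $\bar\lambda>0$ and that $P_\lambda$ exists for all $\lambda<\bar\lambda$. If $\bar\lambda=\infty$, then $P_\lambda=P_0$ for all $\lambda$, and we read $P_{\theta\bar\lambda}$ as $P_0$. Let $\hat P$ solve (3) with hatted coefficients and $\lambda=0$.

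**Theorem 1.** *There is an absolute constant $C_0$ with the following property. In the model of Section 2, let $\theta\in(0,1)$ and $P=P_{\theta\bar\lambda}$. Then the feedback*
$$
U_i^*=-R_i^{-1}B_i^*P\,(X-\bar X)-\hat R_i^{-1}\hat B_i^*\hat P\,\bar X\tag{4}
$$
*is $C_\theta$-universal, where*
$$
C_\theta=\frac{C_0}{\theta(1-\theta)^4}.
$$
*Its expected cost is at most $(1-\theta)^{-1}$ times the minimal expected cost.*

**Remark 1.** The proof gives $C_0=10^{10}$, and we have not optimized this number. The content of the theorem is that the constant depends on no feature of the model. The same feedback serves all jump measures with the given total covariance. It also serves all members of a team who evaluate the common cost with different convex disutilities.

**Theorem 2.** *In the model of Section 2, assume that all $Q_i,\hat Q_i,H_i,\hat H_i$ are uniformly positive definite and that $\Sigma$ is not almost everywhere zero. Let $\theta\in(0,1/2]$. For every horizon $T$ there are $\lambda_1,\dots,\lambda_n>0$ such that the system*
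$$
\dot P_i+Q_i+P_iA_i+A_i^*P_i-P_i(G_i-2\lambda_i\Sigma)P_i=0,\quad P_i(T)=H_i,\quad A_i=A-\sum_{j\ne i}G_jP_j,\tag{5}
$$
*and its hatted version with zero risk indices have solutions on $[0,T]$ for which*
$$
U_i^*=-R_i^{-1}B_i^*P_i(X-\bar X)-\hat R_i^{-1}\hat B_i^*\hat P_i\bar X
$$
*is a $C_\theta$-universal Nash equilibrium.*

### 3.2 Correlated Noise Case

In this subsection, (1) is read in integral form.

**Corollary 1.** *Replace $\xi_t$ in (1) by $\int_0^t\psi(t,r)\,d\xi_r$, where the deterministic kernel $\psi$ is square integrable for $(dt+\delta_T)\otimes dr$. Keep the same admissible strategies. Then there is a $C_{1/2}$-universal cooperative strategy that is affine in $X_0$ and the past of $\xi$.*

This covers fractional Brownian motion with any Hurst index. If linearity is not required, the noise needs no structure at all.

**Theorem 3.** *Let $\xi$ be any centered process, progressively measurable for a filtration satisfying the usual conditions, with $\mathbb E\int_0^T|\xi_t|^2dt+\mathbb E|\xi_T|^2<\infty$. Let $X_0$ be measurable at time zero, and define admissibility with this filtration. Then a $1568$-universal cooperative strategy exists.*

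*The same holds in the conditional mean-field model of [2], where bars denote conditional expectations given an independent finite-state regime process, provided only $S$ and $M$ depend on the regime.*

### 3.3 Limits of the Results

**Proposition 1.**

(a) *In the model of Section 2, suppose that $Q$ is uniformly positive definite and $M$ is not $\mu$-almost everywhere zero. Then $\mathbb Ee^{\lambda L(U)}=\infty$ for every $\lambda>0$ and every admissible $U$.*

(b) *There are models of dimension $d$ in which the risk-neutral feedback is $C$-universal only if $C\ge c\log^2d$, with $c>0$ absolute.*

(c) *For every $C$, there is a scalar conditional mean-field model, with a terminal weight depending on a two-state regime, in which no strategy is $C$-universal.*

## 4 Relationship Between the Riccati Feedback and Adversarial Problems

Consider the deterministic system
$$
\dot y=Ay+Bv+\eta,
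$$
started at time $t$, with a control $v\in L^2$ and a disturbance $\eta\in L^1$. Its *output* is
$$
z=(Q^{1/2}y,\ R^{1/2}v,\ H^{1/2}y_T)\in\mathcal H:=L^2([0,T];\mathbb X\times\mathbb U)\oplus\mathbb X,
$$
extended by zero before $t$. Here $\mathbb U=\prod_i\mathbb U_i$. The cost is $\|z\|^2$.

Let $\mathcal C_t$ be the space of outputs with $y(t)=0$ and $\eta=0$. It is closed, because $R$ is uniformly positive, and it decreases with $t$. Let $\pi_t$ be the orthogonal projection onto $\mathcal C_t$, and let $\pi_t^\perp=1-\pi_t$.

For given $y(t)$ and $\eta$, the possible outputs form a coset of $\mathcal C_t$. Hence $\pi_t^\perp z$ does not depend on the control, is linear in $(y(t),\eta)$, and is the output of least norm. If $\eta=0$, then
$$
\|\pi_t^\perp z\|^2=\langle P_0(t)y(t),y(t)\rangle.\tag{6}
$$
If $y(t)=0$, we write $\pi_t^\perp z=\Gamma_t\eta$.

### 4.1 An Adversary with a Quadratic Budget

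Define
$$
\gamma=\sup_t\ \sup\{\|\Gamma_t(\Sigma^{1/2}h)\|:\|h\|_{L^2[t,T]}\le1\}<\infty .
$$
Fix $\theta\in(0,1)$ and $P=P_{\theta\bar\lambda}$. Let $F(t)x$ be the output from $y(t)=x$ with $\eta=0$ and $v=-R^{-1}B^*Py$.

The next lemma is a state-space form of Arveson's distance formula [1] and of the Kaftal–Larson–Weiss estimate [13]; see also [3]. We include a proof.

**Lemma 1.** *We have $\bar\lambda=1/(2\gamma^2)$, and $P_\lambda$ exists on $[0,T]$ for $\lambda<\bar\lambda$. Moreover,*
$$
\|F(t)x\|^2\le\langle P(t)x,x\rangle\le\frac{\langle P_0(t)x,x\rangle}{1-\theta},\qquad
\|\pi_tF(t)x\|\le\sqrt\theta\,\|F(t)x\|,\tag{7}
$$
$$
\int_0^T|\Sigma^{1/2}F^*u|^2dt\le\frac{\gamma^2}{\theta}\|u\|^2\qquad(u\in\mathcal H).\tag{8}
$$

*Proof.* Let $\lambda>0$, and suppose that $P=P_\lambda$ exists on $[t,T]$. For $y(t)=x$ and $\eta=\Sigma^{1/2}h$, completing squares gives
$$
\|z\|^2-\frac{\|h\|^2}{2\lambda}
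=\langle P(t)x,x\rangle+\|R^{1/2}(v+R^{-1}B^*Py)\|^2-\frac{\|h-2\lambda\Sigma^{1/2}Py\|^2}{2\lambda}.\tag{9}
$$
Use the feedback $v=-R^{-1}B^*Py$. For $h=0$ we get $\|z\|^2\le\langle P(t)x,x\rangle$, so $P\succeq P_0$. For $x=0$ we get
$$
\|z\|^2\le\|h\|^2/(2\lambda).\tag{10}
$$
Thus existence on $[0,T]$ implies $2\lambda\gamma^2\le1$.

Conversely, suppose that $\theta':=2\lambda\gamma^2<1$. Choose $v$ and $h$ so that both squares on the right of (9) vanish. Then $p=Py$ satisfies
$$
\dot p=-A^*p-Qy,\qquad p_T=Hy_T,\qquad Rv=-B^*p.
$$
Integration by parts shows that $z\perp\mathcal C_t$. With $\rho=\|h\|/\sqrt{2\lambda}$, it follows that $\|z\|\le\langle P_0(t)x,x\rangle^{1/2}+\sqrt{\theta'}\rho$. Maximizing over $\rho$, we obtain
$$
\langle P(t)x,x\rangle=\|z\|^2-\rho^2\le\frac{\langle P_0(t)x,x\rangle}{1-\theta'}.
$$
This rules out blow-up and identifies $\bar\lambda$.

If $\gamma>0$, take $\lambda=\theta\bar\lambda$, so that $\theta'=\theta$. The first part of (7) is now proved. The second follows from (6), since
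$$
\|\pi_tF(t)x\|^2=\|F(t)x\|^2-\langle P_0(t)x,x\rangle\le\theta\|F(t)x\|^2.
$$
Inequality (8) is the adjoint form of (10), because there $z=\int F\Sigma^{1/2}h\,dt$.

If $\gamma=0$, then $\theta'=0$ and $P_\lambda=P_0$ for every $\lambda$. So (7) holds, and (8) follows by letting $\lambda\to\infty$ in (10). ∎

### 4.2 An Adversary Acting on the Jump Intensity

For $e=(t,\zeta)$, put
$$
f(e)=F(t)M(e),\qquad a(e)=\langle P_0(t)M(e),M(e)\rangle^{1/2}.
$$
Then $a\in L^2(\mu)$. By (6) and (7),
$$
\|\pi_t^\perp f(e)\|=a(e),\qquad \|f(e)\|\le a(e)/\sqrt{1-\theta}.\tag{11}
$$

Let $J\subset[0,T]\times\Theta$ be a measurable set on which $a$ is bounded, and let $J_t=J\cap((t,T]\times\Theta)$. For $k\ge2$, define the finite numbers
$$
\beta_k=\sup_{\|u\|=1}\|\langle u,f\rangle\|_{L^k(J,\mu)},\qquad
\gamma_k=\sup_t\ \sup_{\|u\|=1,\ u\perp\mathcal C_t}\|\langle u,f\rangle\|_{L^k(J_t,\mu)}.
$$
Changing the intensity from $\mu$ to $(1+w)\mu$ on $J$ shifts the mean closed-loop output by $\mathcal Tw=\int_Jfw\,d\mu$. By duality, $\beta_k$ is the norm of $\mathcal T:L^{k'}(J)\to\mathcal H$, where $1/k+1/k'=1$. Also,
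$$
\|\pi_t^\perp\mathcal Tw\|\le\gamma_k\|w\|_{L^{k'}}\quad\text{if $w$ is supported in }J_t.\tag{12}
$$
So $\gamma_k$ measures the effect that remains even when the controller learns the whole perturbation at the moment it starts.

**Lemma 2.** *Let $\varepsilon=1-\sqrt\theta$. If $k\ge6/\varepsilon$, then $\beta_k\le2\gamma_k/\varepsilon$.*

*Proof.* By density, it suffices to consider bounded $w$ with support of finite measure and $\|w\|_{L^{k'}}=1$. Since $\mu=dt\otimes\nu$, there is a time $t$ that splits the mass of $|w|^{k'}$ equally. Write $w=w_1+w_2$, with $w_1$ supported up to $t$ and $w_2$ after $t$. Both have norm $2^{-1/k'}$. Put $z_i=\mathcal Tw_i$.

After time $t$, the output $z_1$ evolves without disturbance. It is therefore the orthogonal sum of its restriction to $[0,t]$ and a vector $F(t)x$. The restriction is orthogonal to $\mathcal C_t$, so (7) gives $\|\pi_tz_1\|\le\sqrt\theta\|z_1\|$. Together with (12), this yields
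$$
\langle z_1,z_2\rangle=\langle\pi_tz_1,z_2\rangle+\langle z_1,\pi_t^\perp z_2\rangle
\le2^{-2/k'}\big(\sqrt\theta\,\beta_k^2+\beta_k\gamma_k\big).
$$
Expand $\|z_1+z_2\|^2$ and take the supremum over $w$:
$$
2^{1-2/k}\beta_k^2\le(1+\sqrt\theta)\beta_k^2+\beta_k\gamma_k .
$$
Since $2^{1-2/k}\ge2-3/k\ge2-\varepsilon/2$ and $1+\sqrt\theta=2-\varepsilon$, the claim follows. ∎

## 5 Proof of the Main Results

The fluctuation satisfies
$$
dY=(AY+BV)\,dt+d\xi.\tag{13}
$$
Let $Z^V\in\mathcal H$ be its random output. Then $L(U)=\|Z^V\|^2+\bar L(\bar U)$, where $\bar L$ is a deterministic linear-quadratic cost. The centered process $V$ and the deterministic function $\bar U$ can be chosen separately, and the second term of (4) minimizes $\bar L$. For $C\ge1$, it is therefore enough to prove that
$$
\|Z^{V^*}\|_{(\alpha)}\le\sqrt C\,\|Z^V\|_{(\alpha)}\quad\text{for all $\alpha$ and all centered admissible $V$.}\tag{14}
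$$

### 5.1 Two Probabilistic Lemmas

Fix $\alpha$ and put $q=2+\log(1/\alpha)$. Since $x^q\le e^{q(x-1)}$ for $x\ge0$,
$$
\mathbb Ee^{q|I|/c}\le2e^q\quad\Longrightarrow\quad\|I\|_q\le2c.\tag{15}
$$
The first lemma is Hoffmann-Jørgensen's iteration [11].

**Lemma 3.** *Let $(I_t)$ be a real, càdlàg, stochastically continuous process with independent increments and $I_0=0$. Suppose that it is a martingale or is nondecreasing, that its jumps are at most $c>0$ in absolute value, and that $\mathrm{CVaR}_\alpha(|I_T|)\le c$. Then $\mathbb Ee^{q|I_T|/(18c)}\le e^q$.*

*Proof.* For fixed $t$ we have $\mathrm{CVaR}_\alpha(|I_T-I_t|)\le c$, by (F1) or by monotonicity. Let $D=\{\sup_{r\ge t}|I_r-I_t|>8c\}$. Doob's inequality and (F3) give
$$
8c\,\mathbb P(D)\le c\max\{\alpha,\mathbb P(D)\}.
$$
Hence $\mathbb P(D)\le\alpha/8\le e^{-q}$.

Restart the process each time it has moved by more than $8c$. Each such move is at most $9c$, so the strong Markov property gives $\mathbb P(|I_T|>9jc)\le e^{-jq}$. The expectation is then at most $\sum_{j\ge0}e^{(j+1)q/2-jq}\le e^q$. ∎

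For $J$ as in Section 4.2, put
$$
Z^J=\int_0^TFS\,dW+\int_Jf\,d\tilde N,\qquad
[Z^J]=\int_0^T\|FS\|_{\rm HS}^2\,dt+\int_J\|f\|^2dN.
$$
The second lemma is a decoupling argument of the kind developed in [7].

**Lemma 4.** *Let $\sigma=\sup_{\|u\|=1}\|\langle u,Z^J\rangle\|_q$. Then $\|Z^J\|_{2q}\le\|[Z^J]\|_q^{1/2}+4\sigma$.*

*Proof.* All moments of $Z^J$ are finite, because its jumps are bounded. Give the points $e_j$ of $N$ in $J$ independent fair signs $\epsilon_j$, and let $W'$ be an independent copy of $W$. Put
$$
Z'=\int FS\,dW'+\sum_j\epsilon_jf(e_j),\qquad Z^\pm=\tfrac12(Z^J\pm Z').
$$
The processes $W\pm W'$ are independent, and so are the point processes of the two signs. Thus $Z^+$ and $Z^-$ are independent and centered, with sum $Z^J$. Since $\mathbb E[\|Z'\|^2\mid W,N]=[Z^J]$,
$$
\|Z^J\|^2=[Z^J]+4\,\mathbb E[\langle Z^+,Z^-\rangle\mid W,N].
$$
Each of $Z^\pm$ is a conditional expectation of $Z^J$. Conditioning on $Z^-$ therefore gives
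$$
\|\langle Z^+,Z^-\rangle\|_q\le\sigma\|Z^-\|_q\le\sigma\|Z^J\|_{2q}.
$$
Hence $\|Z^J\|_{2q}^2\le\|[Z^J]\|_q+4\sigma\|Z^J\|_{2q}$, which implies the claim. ∎

We also use the Lévy–Khintchine formula. Let $I=\int\langle g_0,dW\rangle+\int g\,d\tilde N$, with deterministic square-integrable integrands and $g$ bounded. Then
$$
\log\mathbb Ee^{sI}+\log\mathbb Ee^{-sI}=2\sum_{k=2,4,\dots}\frac{\kappa_ks^k}{k!},\tag{16}
$$
where $\kappa_2=\operatorname{Var}I$ and $\kappa_k=\int g^kd\mu$ for $k\ge4$. Both logarithms are nonnegative.

### 5.2 Proof of the Cooperative Statement (Theorem 1)

Fix a centered admissible $V$ and a number $b>2\|Z^V\|_{(\alpha)}$. Let $J=\{a\le b\}$. The output of the feedback (4) is
$$
Z^{V^*}=F(0)Y_0+Z^J+\int_{J^c}f\,d\tilde N.\tag{17}
$$
We bound each term by a multiple of $b$.

**Step 1. Costs that no strategy can avoid.** The conditional expectation $\mathbb E[Z^V\mid X_0]$ is an output without disturbance, started at $Y_0$. By (6), (7) and (F1),
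$$
\|F(0)Y_0\|_{(\alpha)}\le b/\sqrt{1-\theta}.\tag{18}
$$
The risk-neutral completion of squares gives
$$
\mathbb E\langle P_0(0)Y_0,Y_0\rangle+\int_0^T\operatorname{tr}(P_0\Sigma)\,dt=\min_{V'}\mathbb E\|Z^{V'}\|^2\le b^2.\tag{19}
$$
The equality in (19), together with (7) and (17), proves the assertion about the expected cost.

Next let $\Xi=\int a^2dN$. We claim that
$$
\mathrm{CVaR}_\alpha(\Xi)\le b^2.\tag{20}
$$
Realize $N$ as the points of sign $+$ in a Poisson process $N^\circ$ of intensity $2\mu$, whose points $e_j=(t_j,\zeta_j)$ carry independent fair signs $\epsilon_j$. Then
$$
\xi_t=\int_0^tS\,dW+\frac12\int_{[0,t]\times\Theta}M\,d\tilde N^\circ+\frac12\sum_{t_j\le t}\epsilon_jM(e_j).
$$
Write $\mathbb E^\circ$ for conditional expectation given $N^\circ$. We have $\mathbb E^\circ[\epsilon_jY_0]=0$ and $\mathbb E^\circ[\epsilon_j\xi_t]=\frac12M(e_j)1_{\{t\ge t_j\}}$. Since $V$ is adapted, $\mathbb E^\circ[\epsilon_jV_t]=0$ for almost every $t<t_j$.

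By linearity of (13), $\mathbb E^\circ[\epsilon_jZ^V]$ is an output without disturbance, started from $M(e_j)/2$ at time $t_j$. By (6), its norm is at least $a(e_j)/2$. Bessel's inequality gives
$$
\mathbb E^\circ\|Z^V\|^2\ge\frac14\sum_ja(e_j)^2\ge\frac\Xi4 .
$$
Now (20) follows from (F1).

**Step 2. Large jumps.** If $N$ has a point outside $J$, then $\Xi>b^2$. By (20) and (F3),
$$
\int_{J^c}a^2d\mu\le\mathbb E[\Xi;\ \Xi>b^2]\le\alpha b^2.\tag{21}
$$
By (11) and (F2) with $p=2$,
$$
\Big\|\int_{J^c}f\,d\tilde N\Big\|_{(\alpha)}\le b/\sqrt{1-\theta}.\tag{22}
$$

**Step 3. The risk of $V$ bounds the adversarial gains.** Fix $t$ and a unit vector $u\perp\mathcal C_t$. Put
$$
I=\int_t^T\langle u,FS\,dW\rangle+\int_{J_t}\langle u,f\rangle\,d\tilde N .
$$
Write $V=-R^{-1}B^*PY+\Delta$, and regard $\Delta$ as an input to the closed-loop system. Then $Z^V$ is the sum of three terms:

* the response to $Y_0$ and to $(\xi,\Delta)$ on $[0,t]$, which is centered and known at time $t$;
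* the integral $\int_t^TF\,d\xi$;
* the response to $\Delta$ on $(t,T]$, which lies in $\mathcal C_t$.

Let $\mathcal G$ be generated by the increments of $W$ after $t$ and by the restriction of $N$ to $J_t$. By independence,
$$
I=\mathbb E[\langle u,Z^V\rangle\mid\mathcal G].\tag{23}
$$
Hence $\mathrm{CVaR}_\alpha(|I|)\le b$. For $r>t$ we have $u\perp\mathcal C_r$, so (11) gives $|\langle u,f\rangle|\le a$ after time $t$. In particular, the martingale with terminal value $I$ has jumps at most $b$.

Put $s=q/(18b)$. Lemma 3 gives $\mathbb Ee^{s|I|}\le e^q$. By (16), $s^k\kappa_k\le k!\,q$ for every even $k$. Taking suprema over $t$ and $u$, we obtain
$$
s\gamma_k\le k\,q^{1/k}\qquad(k=4,6,\dots).\tag{24}
$$

For $k=2$, note that $\Gamma_t(\Sigma^{1/2}h)=\pi_t^\perp\int_t^TF\Sigma^{1/2}h\,dr$. Thus $\gamma^2$ is the supremum of $\int_t^T|\Sigma^{1/2}F^*u|^2dr$ over the same $t$ and $u$. By (21), this integral is at most $\kappa_2+\alpha b^2$. Since $\alpha q\le2$,
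$$
s^2\gamma^2\le2q+\alpha q^2/324\le3q.\tag{25}
$$

**Step 4. Scalar projections of the closed loop.** Now let $u$ be any unit vector, and let $\kappa_k$ be the cumulants of $I=\langle u,Z^J\rangle$. Let $m_k$ be the norm of $s\langle u,f\rangle$ in $L^k(J,\mu/q)$. Let $k_0$ be the least even integer with $k_0\ge6/\varepsilon$, so that $k_0\le8/\varepsilon$. We have three bounds:

* By (8) and (25), $m_2^2\le s^2\kappa_2/q\le3/\theta$.
* By Lemma 2 and (24), $m_k\le2k/\varepsilon$ for even $k\ge k_0$.
* By Hölder's inequality, $m_k\le\max\{m_2,m_{k_0}\}\le\max\{\sqrt{3/\theta},16/\varepsilon^2\}$ for $2\le k\le k_0$.

Put $K=\theta^{-1/2}(1-\theta)^{-2}$. Since $\varepsilon\ge(1-\theta)/2$ and $k^k\le e^kk!$, these bounds give
$$
s^k\kappa_k\le q(32Kk)^k\le q\,k!\,(87K)^k\qquad(k=2,4,\dots).
$$
Apply (16) at $s'=s/(200K)$. Its right side is at most $q$, so $\mathbb Ee^{s'|I|}\le2e^q$. By (15),
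$$
\sigma\le2q/s'=7200Kb.
$$

**Step 5. Conclusion.** The process $t\mapsto\int_{J\setminus J_t}a^2dN$ is nondecreasing, and its jumps are at most $b^2$. By (20), Lemma 3 and (15), its terminal value has $L^q$ norm at most $36b^2$. With (7) and (19), this gives
$$
\|[Z^J]\|_q\le37b^2/(1-\theta).
$$
Since $\alpha^{-1/(2q)}\le\sqrt e$, Lemma 4 and (F2) yield
$$
\|Z^J\|_{(\alpha)}\le\sqrt e\,(7+28800)Kb.
$$
Adding (18) and (22), we find $\|Z^{V^*}\|_{(\alpha)}\le5\cdot10^4Kb$. Let $b\downarrow2\|Z^V\|_{(\alpha)}$. This proves (14) with $C=10^{10}K^2$. ∎

### 5.3 Proof of the Non-Cooperative Statement (Theorem 2)

We use the Leray–Schauder theorem [9, Theorem 11.6] in the following form. Let $\mathfrak B$ be a Banach space, and let $\Phi:\mathfrak B\times[0,1]\to\mathfrak B$ be continuous and map bounded sets to relatively compact sets. Suppose that $\Phi(\cdot,0)$ is constant and that the fixed points of all the maps $\Phi(\cdot,\tau)$ form a bounded set. Then $\Phi(\cdot,1)$ has a fixed point.

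Let $\mathfrak B$ be the space of continuous $n$-tuples $\mathbf P=(P_1,\dots,P_n)$ of symmetric operators on $[0,T]$. Let $\Phi_i(\mathbf P,\tau)$ be the solution $P_{\theta\bar\lambda}$ for the one-player system with drift $A-\tau^2\sum_{j\ne i}G_jP_j$, input operator $\tau B_i$, and weights $Q_i,R_i,H_i$. The map $\Phi(\cdot,0)$ is constant.

**Continuity and compactness.** The gain $\gamma$ of this one-player system is positive. Indeed, $Q_i$ and $R_i$ are positive definite, so a zero output forces $y=0$, $v=0$ and hence $\eta=0$.

Consider two such systems whose data lie in a bounded set and differ by $\delta$ in the uniform norm. Drive them from zero with the same $(v,\eta)$. Gronwall's inequality and the positivity of the weights give $\|z'-z\|\le c\delta\|z\|$. Hence $\log\gamma$ is Lipschitz on bounded sets of $(\mathbf P,\tau)$.

It follows that $\lambda_i=\theta/(2\gamma^2)$ is continuous and bounded on bounded sets. By (7), $\Phi_i$ is bounded on bounded sets. The Riccati equation then gives equicontinuity in $t$ and continuous dependence on $(\mathbf P,\tau)$.

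**A bound on the fixed points.** Let $\mathbf P=\Phi(\mathbf P,\tau)$, and write $G_i$ for $\tau^2G_i$. Let $\langle\Pi(t)x,x\rangle$ be the sum of all players' noise-free costs from $(t,x)$ under their feedbacks. With $A_c=A-\sum_jG_jP_j$,
$$
-\dot\Pi=Q+\sum_iP_iG_iP_i+\Pi A_c+A_c^*\Pi,\qquad\Pi(T)=H.
$$
Along this trajectory, $x=y_T-\int_t^T(Ay+\tau Bv)\,dr$. Since the weights are uniformly positive, $\Pi\succeq c\,\mathrm{Id}$, with $c>0$ independent of $\mathbf P$ and $\tau$.

The risk-neutral best-response cost of player $i$ is at most that player's actual cost. So (7) and $\theta\le1/2$ give $0\preceq P_i\preceq2\Pi$, and hence $P_i\Pi^{-1}P_i\preceq2P_i$. Therefore
$$
\begin{aligned}
-\frac d{dt}\log\det\Pi
&=\operatorname{tr}(\Pi^{-1}Q)+2\operatorname{tr}A+\sum_i\operatorname{tr}\big(G_i(P_i\Pi^{-1}P_i-2P_i)\big)\\
&\le c^{-1}\operatorname{tr}Q+2\operatorname{tr}A .
\end{aligned}
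$$
The determinant of $\Pi$ is bounded above and its eigenvalues are bounded below. Thus $\Pi$ is uniformly bounded, and so is $\mathbf P$.

A fixed point at $\tau=1$ solves (5), with each $\lambda_i$ equal to $\theta$ times the breakdown value of player $i$'s best-response problem. The same argument with hatted coefficients and zero risk indices gives the $\hat P_i$. When the other feedbacks are fixed, player $i$ faces a one-player model of the form (1)–(2), and $U_i^*$ is its feedback (4). Theorem 1 completes the proof. ∎

### 5.4 Proofs for Correlated Noise

*Proof of Corollary 1.* If $\psi$ is a polynomial, the moving average is generated by a finite-dimensional linear system driven by $\xi$. Adjoin that system to the state, with zero cost weight, and apply Theorem 1 with $\theta=1/2$.

In general, take polynomials $\psi_m\to\psi$ in $L^2((dt+\delta_T)\otimes dr)$. Let $Z_m^V$ be the corresponding outputs and $V_m$ the linear strategies just obtained. The difference $Z_m^V-Z^V$ does not depend on $V$ and tends to zero in $L^2$.

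By (14) with $\alpha=1$, the $V_m$ are bounded in $L^2$. A subsequence converges weakly to a centered strategy $V^*$, which is again linear in $Y_0$ and the past of $\xi$. The map $V\mapsto\|Z^V\|_{(\alpha)}$ is convex and continuous by (F2), hence weakly lower semicontinuous. So (14) passes to the limit. ∎

*Proof of Theorem 3.* The argument is a stopping-time form of simultaneous approximation for $K$-closed couples [17]. See [18] for $K$-closedness in martingale spaces, and [16] for the related idea of following one candidate until it disagrees with another.

For the moment, allow uncentered $V$ in (13). Parametrize the controls by the arbitrary admissible process $\Delta=R^{1/2}(V+R^{-1}B^*P_0Y)$, and write $Z^\Delta$ for the output. The difference of two trajectories has no noise and starts at zero. Completing squares gives, pathwise,
$$
\|Z^\Delta-Z^{\Delta'}\|=\|\Delta-\Delta'\|_{L^2[0,T]}.\tag{26}
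$$

Put $\ell(\rho)=\min_\Delta\big\|(\|Z^\Delta\|-\rho)_+\big\|_2$. The minimum exists by convexity and coercivity. The function $\ell$ is continuous and nonincreasing, and it tends to zero. We may assume $\ell(0)>0$, since otherwise some control has zero output.

Set $\rho_0=0$ and $\ell_j=\ell(\rho_j)$. Let $\rho_{j+1}$ be the least $\rho\ge2\rho_j$ with $\ell(\rho)\le\ell_j/2$. Let $\Delta^j$ be a minimizer at $\rho_j$, and put
$$
\eta_j=(\|Z^{\Delta^j}\|-\rho_j)_+,\qquad D^j=\Delta^{j+1}-\Delta^j .
$$
By (26), $\|D^j\|_{L^2[0,T]}\le\frac32\rho_{j+1}+\eta_j+\eta_{j+1}$.

Split $D^j=D^j_-+D^j_+$ into its parts before and after the first time $t$ at which $\|D^j\|_{L^2[0,t]}=3\rho_{j+1}$. Both parts are adapted. The second part vanishes unless $\|D^j\|_{L^2[0,T]}>3\rho_{j+1}$. Hence, pathwise,
$$
\|D^j_-\|\le3\rho_{j+1},\qquad\|D^j_+\|\le2(\eta_j+\eta_{j+1}).
$$
In particular $\|D^j_+\|_2\le3\ell_j$, so $\Delta^*=\Delta^0+\sum_jD^j_+$ is admissible. For every $m$,
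$$
\Delta^*-\Delta^m=\sum_{j\ge m}D^j_+-\sum_{j<m}D^j_- .
$$
Summing the geometric series and using (26) and (F2), we get
$$
\|Z^{\Delta^*}\|_{(\alpha)}\le7\rho_m+7\ell_m/\sqrt\alpha.\tag{27}
$$

Let $Z$ be the output of any competitor. The minimum formula for CVaR gives a $\rho\ge0$ with
$$
\|Z\|_{(\alpha)}^2\ge\rho^2+\ell(\rho)^2/\alpha.
$$
Let $m$ be the largest index with $\rho_m\le2\rho$. Then $\ell_m\le2\ell(\rho)$. Otherwise we would have $\rho>\rho_m$ and $\ell(2\rho)<\ell_m/2$, which would force $\rho_{m+1}\le2\rho$. So (27) gives
$$
\|Z^{\Delta^*}\|_{(\alpha)}\le14\sqrt2\,\|Z\|_{(\alpha)}.
$$
Centering the control replaces $Z^{\Delta^*}$ by $Z^{\Delta^*}-\mathbb EZ^{\Delta^*}$, which at most doubles the norm. This proves (14) with $C=(28\sqrt2)^2=1568$.

In the conditional model, center with respect to the whole regime path instead. This preserves adaptedness, because the regime is independent of $(X_0,W,N)$. Both $Y_0$ and $\xi$ are conditionally centered, so (F1) gives the same factor two. The mean problem has deterministic coefficients and no noise, so its Riccati feedback is optimal pathwise. ∎

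### 5.5 Proof of Proposition 1

(a) Choose a bounded $w$, with support of finite measure, such that $\eta=\int Mw\,d\nu$ is not almost everywhere zero. Since $Q$ is positive definite, $\Gamma_0\eta\ne0$. Hence there is a unit vector $u\perp\mathcal C_0$ such that $\langle u,f\rangle$ is nonzero in $L^2(J)$, where $J=\{a\le b\}$ and $b$ is large.

Identity (23) holds for this $J$ and $t=0$. If $\mathbb Ee^{\lambda L}<\infty$, Jensen's inequality gives $\mathbb Ee^{\lambda I^2}<\infty$. The left side of (16) is then $O(s^2)$ as $s\to\infty$. This contradicts $\kappa_4>0$.

(b) We use the unboundedness of triangular truncation [14]. Let $\mathsf K$ be the $d\times d$ matrix with entries $1/(i-j)$ off the diagonal and zero on it. Let $\mathsf K^-$ be its lower triangle. Hilbert's inequality gives $\|\mathsf K\|\le\pi$. Testing on $(1,\dots,1)$ gives $\|\mathsf K^-\|\ge c\log d$.

Take $\mathbb X=\mathbb U=\mathbb R^d$, $T=2d$, $X_0=0$, $A=Q=0$ and $R=H=\mathrm{Id}$. During $[2j-2,2j-1)$ the control has no effect, and a scalar Brownian motion enters through column $j$ of $\mathsf K$. Call its increment $g_j$. During $[2j-1,2j)$ there is no noise, and $B$ is the projection onto coordinate $j$.

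The zero control has cost $|\mathsf Kg|^2$. The risk-neutral control equals $-\frac12(\mathsf K^-g)_j$ in the $j$th control window, so its cost is at least $\frac14|\mathsf K^-g|^2$. As $p\to\infty$, the ratio $\|\mathsf K^-g\|_p/\|\mathsf Kg\|_p$ tends to $\|\mathsf K^-\|/\|\mathsf K\|$. This proves (b).

(c) Take no noise, equal hatted and unhatted coefficients, $T=2$, $X_0=1$, $A=Q=0$, $B=1_{[0,1]}$ and $R=1$. The regime starts in state 1 and switches in each direction at rate $\Lambda^{-2}$, where $\Lambda>8C$. The terminal weight is $0$ in state 1 and $\Lambda$ in state 2.

The zero control has expected cost at most $2/\Lambda$. The control $-1_{[0,1]}$ has cost exactly $1$. A $C$-universal strategy must therefore satisfy
$$
\mathbb EL\le2C/\Lambda<1/4,\qquad L\le C\ \text{ almost surely}.
$$
Given the past at time 1, the regime ends in state 2 with positive probability. So $\Lambda\bar X(1)^2\le C$, and hence $|\bar X(1)|\le1/2$ almost surely. The control cost is then at least $1/4$, a contradiction. ∎

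## 6 Concluding Remarks

Jumps destroy the exponential criterion, but they do not destroy the usefulness of its Riccati equation. With the total covariance and a fixed fraction of the breakdown index, that equation gives one linear feedback that is optimal up to a constant in the increasing convex order. The guarantee extends to feedback games with positive definite weights. A cooperative strategy with an absolute guarantee exists for every centered square-integrable additive noise, but need not exist when the weights switch at random.

Our constant is far too large to serve as a numerical certificate, and its best value is open. We also do not know whether Theorem 1 has an analogue under partial observation.
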